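\documentclass[11pt]{article}
\usepackage{mathptmx,mathtools,amsmath,amsthm,amssymb,enumitem}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage[authoryear,round]{natbib}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}^{m}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\setlist{noitemsep,topsep=2pt}
\setlist[enumerate,1]{label=(\alph*),font=\normalfont}

\begin{document}
\title{Minimax Optimality of Mean-Variance Portfolio Selection: Exact Loss of the Efficient Frontier, Value of Higher Moments, and Universal Growth Guarantees}
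\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mean-Variance portfolios are known to be optimal for quadratic utilities and for special distributions of returns. This paper shows that they are minimax optimal without either assumption. For every concave utility and every bounded range of returns, we determine exactly how much expected utility the best portfolio on the efficient frontier can lose against an investor who knows the distribution. One efficient portfolio, defined by a target return that does not depend on the market, never loses more than this amount. No rule based on means and covariances has a better guarantee over all markets, and neither has any rule that knows the complete joint distribution of every pair of assets. We also determine the exact minimax loss when the moments up to any order $k$, or the joint distributions of all sets of $k$ assets, are known.\smallskip

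For the growth rate and net returns within $\pm\eps$, the loss of the frontier is asymptotic to $\eps^{4}/8$, where earlier distribution-free bounds were of third order. With $k$ moments it is asymptotic to $\eps^{2k}/2^{2k-1}$. If cash is available, a Mean-Variance portfolio earns the fraction $1-\eps^{2}-O(\eps^{3})$ of the optimal growth rate, which is again best possible. Finally, for $\eps\le1/2$, we construct an online strategy that is asymptotically Mean-Variance efficient on every sequence of returns and gives up the least growth that any such strategy can guarantee.\bigskip
\end{abstract}
\begin{center}
{\small\textit{Keywords}: Mean-Variance Portfolio, Growth Rate, Minimax Regret, Moment Problem, Online Learning.}
\end{center}

\section{Introduction}

This paper studies the cost of selecting a portfolio from the efficient frontier when the distribution of returns has no special form. An investor holds a no-short portfolio of many assets and cares about the expectation of a concave utility $u$ of its return. The leading case is $u=\log$, for which this expectation is the long-term growth rate of wealth. The joint distribution of many returns is hard to specify, so the investor works with a summary of it. The Mean-Variance (M-V) model of \citet{Markowitz1952,Markowitz1959} uses the means and covariances. We ask how much can be lost in this way, and whether another use of the same summary, or a richer summary, would lose less.\smallskip

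The first question is as old as the model. Nothing is lost if the utility is quadratic or the returns are elliptical, see \citet{Chamberlain1983}, but the growth-optimal portfolio need not be efficient in general, as shown by \citet{Hakansson1971} and \citet{Thorp1971}. The defense offered by \citet{Markowitz1959} is that a utility is close to a quadratic over a moderate range of returns. It is supported by the experiments of \citet{Levy1979}, \citet{Pulley1983} and \citet{Kroll1984}, by the parametric calculations of \citet{Simaan1993} and \citet{Laureti2010}, and by the small-risk limit of \citet{Samuelson1970}. The closest distribution-free results that we know are those of \citet{Gyorfi2007}, who bound the growth lost by maximizing the quadratic Taylor polynomial of the logarithm in terms of third absolute moments, and the related analysis of M-V strategies by \citet{Ottucsak2007}. These are upper bounds for particular rules. In another direction, \citet{Popescu2007} and \citet{Rujeerapaiboon2016} arrive at M-V portfolios by maximizing the worst-case level of performance given two moments, a criterion that does not measure the loss against an informed investor.\smallskip

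Our starting point is \citet{Lam2024}, who treats the M-V model as an online problem. That paper relates the growth rate to the position on the frontier through a formal expansion for normal returns. It then proposes an algorithm that calibrates the risk aversion to obtain the highest growth rate, provided that the empirical distributions converge. It closes by asking for strategies that serve the M-V and growth objectives together on arbitrary sequences. This leads us to look for the exact distance between the best calibrated efficient portfolio and the true optimum. For returns in an interval $I$, the worst-case distance turns out to be
\begin{equation}\label{Lambda}
\Lambda(u)\coloneqq\min_{\ell}\,\max_{r,y\in I}\big(u(y)-u(r)-\ell(r)(y-r)\big),
\end{equation}
where $\ell$ ranges over the nonincreasing affine functions. The same number is the minimax loss among all rules built from statistics of single assets and pairs of assets. These statistics include the skewness and kurtosis of each asset, and the semicovariance, tail dependence and copula of each pair. None of them improves the worst-case guarantee of the M-V model.\smallskip

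Several of our tools are familiar. Bounding the loss of a portfolio by a dual variable is the method of \citet{Haugh2006}, and for the logarithm it is the bound of \citet{Bansal1997}. That a first-order error in a decision has a second-order cost is stressed by \citet{Cochrane1989}. Moment matching at Chebyshev nodes is a standard source of statistical lower bounds, as in \citet{Wu2019}. The limits of moment information are studied for other decision problems by \citet{Perakis2008}, \citet{Cristi2026} and \citet{Megow2026}. To our knowledge, the minimax identities and the sharp constants below are new.\smallskip

\textbf{Paper organization and main results}. The sections and their results are as follows.
\begin{description}[font=\normalfont\itshape,style=sameline,leftmargin=2.2cm,itemsep=3pt]
\item[Section 2:] We define the loss of a portfolio, the rules that use information of a given order, and the M-V consistency of an online strategy.
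\item[Section 3.1:] For every $k$, we give an exact formula for the minimax loss of rules that know the moments up to order $k$. Knowing the joint distributions of all sets of $k$ assets gives the same value (Theorem \ref{thm:k}).
\item[Section 3.2:] For $k=2$ this value is $\Lambda(u)$, and one M-V portfolio attains it. It is also the worst-case loss of the entire frontier, so calibrating the risk aversion with knowledge of the distribution does not improve the guarantee (Theorem \ref{thm:MV}, the main result).
\item[Section 3.3:] We compute the loss to leading order. It is of order $\eps^{2k}$ for net returns within $\pm\eps$, although a utility differs from its $k$-th Taylor polynomial by order $\eps^{k+1}$. We also find the fraction of the optimal growth that can be guaranteed when cash is available (Theorem \ref{thm:rates} and Proposition \ref{prop:cash}).
\item[Section 4:] Under a condition that holds for the logarithm whenever $\eps\le1/2$, an online strategy is M-V consistent on every sequence and loses at most $\Lambda(u)$ in the long run. No M-V consistent strategy guarantees less (Theorem \ref{thm:online}). The same constant governs the Bayesian M-V strategy (Corollary \ref{cor:Bayes}).
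\end{description}

\section{Model settings and problem formalization}

Fix $\eps\in(0,1)$ and let $I\coloneqq[1-\eps,1+\eps]$. Every nondegenerate compact interval of positive gross returns has this form after a change of unit. A \textit{market} with $m\ge2$ assets is a distribution $Q$ on $I^{m}$ of the vector $X=(X_1,\dots,X_m)$ of gross returns. Its mean vector and covariance matrix are $\mu^{Q}$ and $\Sigma^{Q}$. We write $\mathcal{P}$ for the set of all markets, with all values of $m$. Portfolios are points of the simplex $\B\coloneqq\{b\in\mathbb{R}_{+}^{m}:\sum_j b_j=1\}$, and the return of $b$ is $\ip{b}{X}$.\smallskip

A \textit{utility} is a continuous, nondecreasing and concave function $u:I\to\mathbb{R}$. We assume that $u$ is not affine, since otherwise it suffices to maximize the mean. The expected utility and the \textit{loss} of a portfolio are
\[
\mathcal{U}(b,Q)\coloneqq\E^{Q}u(\ip{b}{X})\quad\text{and}\quad\Delta(b,Q)\coloneqq\max_{b'\in\B}\mathcal{U}(b',Q)-\mathcal{U}(b,Q).
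\]
For $u=\log$, the loss is the growth per period given up against the growth-optimal portfolio. The M-V utility with risk aversion $\alpha$ is $\mathcal{L}(\alpha,b,Q)\coloneqq\ip{b}{\mu^{Q}}-\alpha\ip{b}{\Sigma^{Q}b}$. A portfolio is \textit{efficient} if no other has a mean at least as high and a variance at least as low, with one inequality strict. Every maximizer of $\mathcal{L}(\alpha,\cdot,Q)$ with $\alpha>0$ is efficient.

\begin{defn}\label{def:rule}
A \textit{rule with $d$ funds} assigns $d$ portfolios to each $Q\in\mathcal{P}$. Its loss at $Q$ is the minimum of $\Delta(\cdot,Q)$ over their convex hull, and its \textit{worst-case loss} is the supremum of this quantity over $\mathcal{P}$. It is a \textit{$k$-moment rule} if its output depends only on $m$ and the mixed moments of $X$ of total degree at most $k$. It is a \textit{$k$-marginal rule} if its output depends only on $m$ and the joint distributions of the sets of at most $k$ assets. Unless stated otherwise, $d=1$.
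\end{defn}

Every $k$-moment rule is a $k$-marginal rule. Allowing $d>1$ models an investor who prepares several candidates, for instance one for each of several risk aversions, and then mixes them with full knowledge of $Q$.

\subsection{Empirical performance of a strategy and its consistency}

In a sequential investment, returns $x_1,x_2,\ldots\in I^{m}$ are revealed one at a time. A \textit{strategy} $(b_n)$ selects $b_n\in\B$ as a measurable function of $x_1,\dots,x_{n-1}$. Let $P_n$ be the empirical distribution of $x_1,\dots,x_n$. With $r_i\coloneqq\ip{b_i}{x_i}$, define
\[
M_n(b_n)\coloneqq\frac1n\sum_{i=1}^{n}r_i,\qquad V_n(b_n)\coloneqq\frac1n\sum_{i=1}^{n}r_i^{2}-M_n(b_n)^{2},\qquad U_n(b_n)\coloneqq\frac1n\sum_{i=1}^{n}u(r_i).
\]
For $u=\log$, the quantity $U_n(b_n)$ is the realized growth rate, and $\max_b\mathcal{U}(b,P_n)$ is the benchmark of \citet{Cover1991}.

\begin{defn}\label{def:cons}
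A strategy is \textit{M-V consistent} on a sequence of returns if there are coefficients $\alpha_n$, lying in a compact subset of $(0,\infty)$ and possibly depending on the sequence, such that
\[
\limsup_{n\to\infty}\Big(\max_{b\in\B}\mathcal{L}(\alpha_n,b,P_n)-\big(M_n(b_n)-\alpha_nV_n(b_n)\big)\Big)\le0.
\]
\end{defn}

\begin{rem*}
The definition says that the realized mean and variance end up on or beyond the empirical efficient frontier. It is a one-sided form of the consistency in \citet{Lam2024}, with a risk aversion that may vary with the horizon as well as with the data. We do not prescribe the point of the frontier. For some prescribed points, such as the one with the highest Sharpe ratio, \citet{EvenDar2006} show that no strategy succeeds on all sequences.
\end{rem*}

\section{Minimax rules and the loss of the efficient frontier}

We use two classical results. Let $K$ be a non-empty compact convex subset of a Hausdorff topological vector space. By the theorem of \citet{Sion1958}, if $H$ is a convex subset of a Euclidean space and $f:K\times H\to\mathbb{R}$ is continuous and affine in each variable, then $\inf_H\max_Kf=\max_K\inf_Hf$. By the inequality of \citet{Fan1972}, if $f:K\times K\to\mathbb{R}$ is continuous in its first variable, affine in its second and zero on the diagonal, then some $\pi\in K$ satisfies $f(\pi,\pi')\le0$ for all $\pi'\in K$. In each application, $K$ is the set of distributions on a compact metric space, with the weak topology.

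\subsection{Exact value of information of a given order}

Let $\mathcal{V}$ be the compact metrizable space of distributions on $I$. For $\nu\in\mathcal{V}$, write $\nu_j\coloneqq\int z^{j}\,\nu(dz)$. One may think of $\nu$ as the cross-section of returns in one period, and of $y\in I$ as the return of one further asset. Let $\mathcal{H}_k$ be the finite-dimensional space of functions on $\mathcal{V}\times I$ spanned by
\begin{equation}\label{H}
(y^{j}-\nu_j)\,\nu_{j_1}\cdots\nu_{j_p},\qquad p\ge0,\quad j,j_1,\dots,j_p\ge1,\quad j+j_1+\dots+j_p\le k,
\end{equation}
and define
\begin{equation}\label{Lambdak}
\Lambda_k(u)\coloneqq\inf_{h\in\mathcal{H}_k}\ \max_{(\nu,y)\in\mathcal{V}\times I}\big(u(y)-u(\nu_1)-h(\nu,y)\big).
\end{equation}
A random pair $(\nu,Y)$ in $\mathcal{V}\times I$ is called \textit{$k$-balanced} if $\E h(\nu,Y)=0$ for all $h\in\mathcal{H}_k$.

\begin{lem}\label{lem:dual}
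The number $\Lambda_k(u)$ is the maximum of $\E\big(u(Y)-u(\nu_1)\big)$ over all $k$-balanced pairs.
\end{lem}
\begin{proof}
Apply Sion's theorem to $\E\big(u(Y)-u(\nu_1)-h(\nu,Y)\big)$, as a function of the distribution of $(\nu,Y)$ and of $h$. Maximizing first gives (\ref{Lambdak}). Since $\mathcal{H}_k$ is a linear space, the infimum over $h$ equals $\E\big(u(Y)-u(\nu_1)\big)$ for a balanced pair and $-\infty$ for any other pair. Balanced pairs exist: take $Y=1$ and let $\nu$ be the point mass at $1$.
\end{proof}

The next lemma turns a balanced pair into markets in which the return $Y$ is almost available, but no statistic of $k$ assets shows where it is.

\begin{lem}\label{lem:hide}
Let $(\nu,Y)$ be $k$-balanced, and divide $m=GN$ assets into $G\ge2$ groups of size $N$. For each $J\in\{1,\dots,G\}$ there is a return vector $X^{J}\in I^{m}$, defined jointly with $(\nu,Y)$, such that:
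\begin{enumerate}
\item The joint distribution of any set of at most $k$ coordinates of $X^{J}$ does not depend on $J$.
\item If $b$ puts total weight $\theta$ on group $J$, then $\E\big(\ip{b}{X^{J}}\,|\,\nu,Y\big)=\nu_1+\theta(Y-\nu_1)$.
\item If $b$ is equally weighted on group $J$, then $\E\big(\ip{b}{X^{J}}-Y\big)^{2}\le\eps^{2}/N$.
\end{enumerate}
\end{lem}
\begin{proof}
Given $(\nu,Y)$, set $Z_J\coloneqq Y$ and draw $Z_g$, $g\ne J$, independently from $\nu$. Given all these variables, let the assets be independent, and let each asset of group $g$ take the values $1\pm\eps$ with probabilities $\frac12\pm(Z_g-1)/(2\eps)$. Its conditional mean is $Z_g$ and its conditional variance is at most $\eps^{2}$, which gives (b) and (c).\smallskip

The probability that at most $k$ specified assets take specified values is the expectation of a polynomial in $Z_1,\dots,Z_G$ of degree at most $k$, and this polynomial does not depend on $J$. For a monomial with $\sum_gj_g\le k$, using $\nu_0=1$, we have
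\[
\E\prod_{g}Z_g^{j_g}=\E\Big(Y^{j_J}\prod_{g\ne J}\nu_{j_g}\Big)=\E\prod_{g}\nu_{j_g}.
\]
The second equality is trivial if $j_J=0$, and otherwise it is the balance condition for a function in (\ref{H}). The right-hand side does not depend on $J$, which proves (a).
\end{proof}

\begin{thm}\label{thm:k}
For every utility $u$ and every $k\ge1$:
\begin{enumerate}
\item There is a $k$-moment rule whose loss is at most $\Lambda_k(u)$ in every market.
\item For every $d\ge1$, every $k$-marginal rule with $d$ funds has worst-case loss at least $\Lambda_k(u)$.
\end{enumerate}
\end{thm}
\begin{proof}
To prove (a), fix $m$, an attainable list of moments up to order $k$, and a function $h\in\mathcal{H}_k$. Let $\lambda(h)$ be the maximum in (\ref{Lambdak}), and let $Q$ be any market with these moments. For a distribution $\pi$ on $\B$ and $x\in I^{m}$, let $\nu^{\pi,x}\in\mathcal{V}$ be the distribution of $\ip{b}{x}$ when $b$ is drawn from $\pi$. Define
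\[
f(\pi,\pi')\coloneqq\int\E^{Q}h\big(\nu^{\pi,X},\ip{b}{X}\big)\,\pi'(db).
\]
The moment $\nu_j^{\pi,x}=\int\ip{b}{x}^{j}\pi(db)$ is a polynomial of degree $j$ in $x$, with coefficients continuous in $\pi$. Hence $h(\nu^{\pi,x},\ip{b}{x})$ is a polynomial of degree at most $k$ in $x$. It follows that $f$ is the same function for all $Q$ with the given moments, and that it is continuous in $\pi$ and affine in $\pi'$. Moreover $f(\pi,\pi)=0$, because the factor $\ip{b}{x}^{j}-\nu_j^{\pi,x}$ integrates to zero under $\pi$ and the other factors in (\ref{H}) do not involve $b$.\smallskip

By Fan's inequality, some $\pi$ satisfies $f(\pi,\pi')\le0$ for all $\pi'$, and in particular for all point masses. Let $\bar b\coloneqq\int b\,\pi(db)$, so that $\ip{\bar b}{x}=\nu_1^{\pi,x}$. For every $b\in\B$ and every $Q$ with the given moments,
\[
\mathcal{U}(b,Q)-\mathcal{U}(\bar b,Q)\le\E^{Q}\Big(u(\ip{b}{X})-u\big(\nu_1^{\pi,X}\big)-h\big(\nu^{\pi,X},\ip{b}{X}\big)\Big)\le\lambda(h).
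\]
Now take a sequence of functions $h$ with $\lambda(h)\to\Lambda_k(u)$, and a limit point of the corresponding portfolios $\bar b$. By continuity, this portfolio has loss at most $\Lambda_k(u)$ in every market with the given moments. This defines the required rule.\smallskip

To prove (b), take a pair attaining the maximum in Lemma \ref{lem:dual}, and let $Q^{J}$ be the distribution of $X^{J}$ in Lemma \ref{lem:hide}. The rule outputs the same $d$ funds for all $J$. Their weights add up to $d$, so there is a group $J$ on which every fund, and hence every mixture $b$ of the funds, has weight at most $d/G$. By Jensen's inequality and Lemma \ref{lem:hide}(b),
\[
\mathcal{U}(b,Q^{J})\le\E u(\nu_1)+\omega(2\eps d/G),
\]
where $\omega$ is the modulus of continuity of $u$. By Lemma \ref{lem:hide}(c), the expected utility of the equally weighted portfolio on group $J$ tends to $\E u(Y)$ as $N\to\infty$, uniformly in $G$ and $J$. Letting $G,N\to\infty$ shows that the worst-case loss is at least $\E u(Y)-\E u(\nu_1)=\Lambda_k(u)$.
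\end{proof}

\subsection{Minimax optimality of a Mean-Variance portfolio}

The rule in Theorem \ref{thm:k} comes from a fixed-point argument. We now show that for $k=2$ it can be replaced by an efficient portfolio. Write $g_\ell(r,y)\coloneqq u(y)-u(r)-\ell(r)(y-r)$, so that (\ref{Lambda}) reads $\Lambda(u)=\min_\ell\max_{I^{2}}g_\ell$. This is a convex minimization in the two coefficients of $\ell$.

\begin{lem}\label{lem:pair}
The minimum in (\ref{Lambda}) is attained, and the following properties hold:
\begin{enumerate}
\item The number $\Lambda(u)$ is the maximum of $\E\big(u(Y)-u(R)\big)$ over random pairs $(R,Y)$ in $I^{2}$ with $\E(Y-R)=0$ and $\E\big(R(Y-R)\big)\ge0$.
\item Every minimizer has the form $\ell^{*}(r)=\beta(\tau-r)$ with $\beta>0$.
\item The maximum in (a) is attained by a pair that takes at most three values and satisfies
\begin{equation}\label{orth}
\E(Y-R)=0\quad\text{and}\quad\E\big(R(Y-R)\big)=0.
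\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
For each of the two points $r=1\pm\eps/2$, a suitable $y$ at distance $\eps/2$ from $r$ gives $\max g_\ell\ge|\ell(r)|\eps/2-\big(u(1+\eps)-u(1-\eps)\big)$. Thus $\max g_\ell$ is a continuous and coercive function of $\ell$, and the minimum is attained. For $\ell(r)=c-\beta r$ we have
\[
\E g_\ell(R,Y)=\E\big(u(Y)-u(R)\big)-c\,\E(Y-R)+\beta\,\E\big(R(Y-R)\big).
\]
The infimum over $c\in\mathbb{R}$ and $\beta\ge0$ equals the first term if the constraints in (a) hold, and $-\infty$ otherwise. Sion's theorem gives (a).\smallskip

Let $(R,Y)$ attain the maximum, and let $\ell^{*}(r)=c-\beta r$ be a minimizer. Then
\[
\Lambda(u)\ge\E g_{\ell^{*}}(R,Y)=\Lambda(u)+\beta\,\E\big(R(Y-R)\big)\ge\Lambda(u),
\]
so $g_{\ell^{*}}(R,Y)=\Lambda(u)$ almost surely and $\beta\,\E\big(R(Y-R)\big)=0$. Suppose that $\beta=0$. Then $g_{\ell^{*}}(r,y)=v(y)-v(r)$, where $v(z)\coloneqq u(z)-cz$ is concave and not constant. Hence $\Lambda(u)=\max v-\min v>0$, and $R$ almost surely minimizes $v$. Such a function has no interior minimizer, so $R\in\{1\pm\eps\}$ and therefore $(R-1)(Y-R)=-\eps|Y-R|$. The constraints say that the left-hand side has nonnegative expectation. Thus $Y=R$ almost surely and $\Lambda(u)=0$, a contradiction. This proves (b), and it shows that $(R,Y)$ satisfies (\ref{orth}).\smallskip

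Consequently, the origin lies in the convex hull of the compact planar set
\[
\big\{\big(y-r,\,r(y-r)\big):\ r,y\in I,\ g_{\ell^{*}}(r,y)=\Lambda(u)\big\}.
\]
By Carath\'eodory's theorem it is a convex combination of at most three of its points. The corresponding random pair satisfies (\ref{orth}) and $\E\big(u(Y)-u(R)\big)=\E g_{\ell^{*}}(R,Y)=\Lambda(u)$, which proves (c).
\end{proof}

\textbf{Portfolio proposal with constant target}. Fix $\beta$ and $\tau$ as in Lemma \ref{lem:pair}(b). They depend only on $u$ and $I$. With $z_+\coloneqq\max\{z,0\}$, the investor selects
\begin{equation}\label{rule}
b^{\tau}(Q)\in\operatorname*{argmin}_{b\in\B}\Big(\ip{b}{\Sigma^{Q}b}+\big(\tau-\ip{b}{\mu^{Q}}\big)_{+}^{2}\Big).
\end{equation}
Ties are broken first by the largest mean and then by the smallest Euclidean norm, which determines the portfolio uniquely. If $\tau>1+\eps$, this portfolio minimizes $\E^{Q}(\tau-\ip{b}{X})^{2}$. Comparing first-order conditions shows that it then maximizes $\mathcal{L}(\alpha,\cdot,Q)$ for the risk aversion $\alpha=1/\big(2(\tau-\ip{b^{\tau}(Q)}{\mu^{Q}})\big)$.

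\begin{thm}\label{thm:MV}
For every utility $u$:
\begin{enumerate}
\item In every market $Q$, the portfolio $b^{\tau}(Q)$ is efficient and $\Delta\big(b^{\tau}(Q),Q\big)\le\Lambda(u)$.
\item There is a market with two assets and at most three states in which every efficient portfolio has loss at least $\Lambda(u)$.
\item We have $\Lambda_2(u)=\Lambda(u)$. Hence every $2$-marginal rule, with any fixed number of funds, has worst-case loss at least $\Lambda(u)$.
\end{enumerate}
\end{thm}
\begin{proof}
A portfolio with at least the mean and at most the variance of $b^{\tau}(Q)$ is also a minimizer in (\ref{rule}). It therefore has the same variance and, by the tie-breaking, the same mean. So $b^{\tau}(Q)$ is efficient. Let $R$ be its return, let $Y$ be the return of any portfolio, and put $D\coloneqq Y-R$. The first-order condition for (\ref{rule}) is
\begin{equation}\label{foc}
\Cov(R,D)\ge(\tau-\E R)_{+}\,\E D.
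\end{equation}
It implies that
\[
\E\big(\ell^{*}(R)D\big)=\beta\big((\tau-\E R)\E D-\Cov(R,D)\big)\le-\beta(\E R-\tau)_{+}\,\E D.
\]
If $\E R\le\tau$ or $\E D\ge0$, the right-hand side is nonpositive, and $\E\big(u(Y)-u(R)\big)\le\E g_{\ell^{*}}(R,Y)\le\Lambda(u)$.\smallskip

In the remaining case, $\E Y<\E R$ and (\ref{foc}) gives $\Cov(R,Y)\ge\Var R$. With $a\coloneqq1-\eps$, choose $\theta\in[0,1)$ such that $R'\coloneqq a+\theta(R-a)$ has the same mean as $Y$. Then $a\le R'\le R$ and
\[
\E\big(R'(Y-R')\big)=\theta\Cov(R,Y)-\theta^{2}\Var R\ge\theta(1-\theta)\Var R\ge0.
\]
Since $u$ is nondecreasing, Lemma \ref{lem:pair}(a) gives $\E\big(u(Y)-u(R)\big)\le\E\big(u(Y)-u(R')\big)\le\Lambda(u)$. This proves (a).\smallskip

For (b), let the two assets be the pair $(R,Y)$ of Lemma \ref{lem:pair}(c), and again put $D\coloneqq Y-R$. We may assume that $\Lambda(u)>0$, so that $\E D^{2}>0$. By (\ref{orth}), the return $R+\theta D$ has mean $\E R$ and variance $\Var R+\theta^{2}\E D^{2}$. The only efficient portfolio is therefore $\theta=0$, and its loss is at least $\E\big(u(Y)-u(R)\big)=\Lambda(u)$.\smallskip

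For (c), the space $\mathcal{H}_2$ is spanned by $y-\nu_1$, $(y-\nu_1)\nu_1$ and $y^{2}-\nu_2$. The choice $h=\ell^{*}(\nu_1)(y-\nu_1)$ gives $\Lambda_2(u)\le\Lambda(u)$. For the converse, we show that every pair $(R,Y)$ in $I^{2}$ satisfying (\ref{orth}) gives a $2$-balanced pair $(\nu,Y)$ with $\nu_1=R$. By (\ref{orth}),
\[
\E D^{2}=\E(Y-1)^{2}-\E(R-1)^{2}\le\E\big(\eps^{2}-(R-1)^{2}\big),
\]
so $\E D^{2}=\lambda\,\E\big(\eps^{2}-(R-1)^{2}\big)$ for some $\lambda\in[0,1]$. The distribution on $\{1\pm\eps\}$ with mean $R$ has variance $\eps^{2}-(R-1)^{2}$. Let $\nu$ be the mixture of this distribution, with weight $\lambda$, and the point mass at $R$, with weight $1-\lambda$. Then $\nu_1=R$ and $\E\nu_2=\E R^{2}+\E D^{2}=\E Y^{2}$. Together with (\ref{orth}), these are the three balance conditions. Applying this to the pair of Lemma \ref{lem:pair}(c) and using Lemma \ref{lem:dual}, we obtain $\Lambda_2(u)\ge\Lambda(u)$. The last assertion follows from Theorem \ref{thm:k}(b).
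\end{proof}

\begin{rem*}
We have $\Lambda(u)=0$ exactly when an affine function is a supergradient of $u$ throughout $I$, that is, when $u$ is quadratic. The classical justification of the model is thus the zero case of Theorem \ref{thm:MV}. Assertion (b) also limits every method that calibrates a positive risk aversion, including the adaptive algorithm of \citet{Lam2024}. Calibration can help in a particular market, but even perfect calibration has the same worst-case loss as the constant target $\tau$.
\end{rem*}

\subsection{Sharp constants for the growth rate and for smooth utilities}

Let $T_k$ be the Chebyshev polynomial, defined by $T_k(\cos t)=\cos kt$. Its leading coefficient is $2^{k-1}$, and $T_k(\cosh t)=\cosh kt$. In particular, $T_k(z)\ge z^{k}$ for $z\ge1$.

\begin{thm}\label{thm:rates}
Let $k\ge2$.
\begin{enumerate}
\item Put $\delta\coloneqq1/T_k(1/\eps)$, $\eps'\coloneqq(\eps-\delta)/(1-\eps\delta)$ and $\delta'\coloneqq1/T_k(1/\eps')$. Then
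\[
\delta'\artanh\delta+\tfrac12\log(1-\delta^{2})\ \le\ \Lambda_k(\log)\ \le\ \tfrac12(\artanh\delta)^{2}.
\]
Consequently $\Lambda_k(\log)=(1+o(1))\big/\big(2T_k(1/\eps)^{2}\big)$, both as $\eps\to0$ with $k$ fixed and as $k\to\infty$ with $\eps$ fixed.
\item Let $u$ be a fixed utility with $k+1$ continuous derivatives near $1$ and $u''(1)<0$. As $\eps\to0$,
\[
\Lambda_k(u)=\frac{u^{(k+1)}(1)^{2}}{2^{2k-1}(k!)^{2}\,|u''(1)|}\,\eps^{2k}+o(\eps^{2k}).
\]
\end{enumerate}
In particular, the worst-case growth lost by the efficient frontier is $\Lambda(\log)=(1+o(1))\,\eps^{4}/8$.
\end{thm}
\begin{proof}
We begin with the upper bound in (a). The polynomial $s(r)\coloneqq1-\delta T_k\big((1-r)/\eps\big)$ vanishes at $0$ and maps $I$ into $[1-\delta,1+\delta]$. Let $q$ be a polynomial of degree $k$ with $q'(r)=s(r)/r$. Maximizing $\E q(\ip{b}{X})$ over $\B$ is a $k$-moment rule. If $R$ is the resulting return and $Y$ is the return of any portfolio, the first-order condition $\E\big(q'(R)(Y-R)\big)\le0$ reads $\E\big(s(R)Y/R\big)\le\E s(R)$. By Jensen's inequality,
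\[
\E\log\frac YR=\E\log\frac{s(R)Y}{R}-\E\log s(R)\le\log\E s(R)-\E\log s(R).
\]
The lemma of \citet{Hoeffding1963} states that $\log\E e^{Z}-\E Z\le w^{2}/8$ if $Z$ lies in an interval of length $w$. Taking $Z=\log s(R)$ and $w=2\artanh\delta$ bounds the loss of the rule by $\frac12(\artanh\delta)^{2}$. By Theorem \ref{thm:k}(b), this also bounds $\Lambda_k(\log)$.\smallskip

For the lower bound, note that $\delta\le\eps^{k}<\eps$, and that for some $c>0$,
\[
I'\coloneqq\Big[\frac{1-\eps}{1-\delta},\frac{1+\eps}{1+\delta}\Big]=\big[c(1-\eps'),c(1+\eps')\big].
\]
Take the increasing nodes $r_i\coloneqq c\big(1-\eps'\cos(i\pi/k)\big)$, $0\le i\le k$. By Lagrange interpolation, every polynomial $f$ of degree at most $k$ satisfies $f(0)=\sum_iw_if(r_i)$, where $w_i\coloneqq\prod_{j\ne i}r_j/(r_j-r_i)$ has sign $(-1)^{i}$. The choice $f(r)=T_k\big((1-r/c)/\eps'\big)$ gives $\sum_i|w_i|=1/\delta'$. Let $(R,S)$ equal $(r_i,(-1)^{i})$ with probability $\delta'|w_i|$. Then $\E\big(Sf(R)\big)=\delta'f(0)$, that is,
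\begin{equation}\label{match}
\E S=\delta'\quad\text{and}\quad\E(SR^{n})=0\ \text{ for }1\le n\le k.
\end{equation}
Let $Y\coloneqq R(1+\delta S)$, and let $\nu$ be uniform on the two points $R(1\pm\delta)$. These points lie in $I$ because $R\in I'$. Each $\nu_j$ is a constant multiple of $R^{j}$, and each $Y^{j}-\nu_j$ is a constant multiple of $SR^{j}$. By (\ref{match}), the pair $(\nu,Y)$ is $k$-balanced. Since $\nu_1=R$, Lemma \ref{lem:dual} gives
\[
\Lambda_k(\log)\ge\E\log(1+\delta S)=\tfrac12\log(1-\delta^{2})+\delta'\artanh\delta.
\]
For $z\ge1/\eps$ we have $zT_k'(z)/T_k(z)\le kz/\sqrt{z^{2}-1}\le k/\sqrt{1-\eps^{2}}$. Since $1-\delta/\eps\le\eps'/\eps\le1$, integration yields
\[
1\ge\delta'/\delta\ge(1-\delta/\eps)^{k/\sqrt{1-\eps^{2}}}.
\]
In both limits $k\delta/\eps\le k\eps^{k-1}\to0$. Hence $\delta\to0$ and $\delta'/\delta\to1$, and both bounds are asymptotic to $\delta^{2}/2$.\smallskip

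To prove (b), put $\kappa\coloneqq|u''(1)|$, $\gamma\coloneqq u^{(k+1)}(1)/k!$ and $\zeta\coloneqq2^{1-k}|\gamma|\eps^{k}$. By Taylor's theorem there is a polynomial $p$ of degree less than $k$, depending on $\eps$, such that uniformly on $I$,
\[
u'(r)=p(r)+2^{1-k}\gamma\,\eps^{k}\,T_k\big((r-1)/\eps\big)+o(\eps^{k}).
\]
Therefore, uniformly in $r,y\in I$,
\[
u(y)-u(r)-p(r)(y-r)\le\big(\zeta+o(\eps^{k})\big)|y-r|-\frac{\kappa+o(1)}{2}(y-r)^{2}\le\frac{\zeta^{2}}{2\kappa}+o(\eps^{2k}).
\]
Since $p(\nu_1)(y-\nu_1)$ belongs to $\mathcal{H}_k$, this is the claimed upper bound.\smallskip

The lower bound is trivial if $\gamma=0$. Otherwise put $\eta\coloneqq\zeta/\kappa=o(\eps)$, draw $i$ uniformly from $\{0,\dots,2k-1\}$, and set
\[
\xi\coloneqq\cos(i\pi/k),\qquad R\coloneqq1+(\eps-\eta)\xi,\qquad S\coloneqq(-1)^{i}\operatorname{sign}\gamma.
\]
Summing over roots of unity gives $\E\big(ST_j(\xi)\big)=0$ for $0\le j<k$, while $ST_k(\xi)=\operatorname{sign}\gamma$. Thus $S$ is orthogonal to all polynomials in $R$ of degree less than $k$, and Taylor's theorem gives $\E\big(Su'(R)\big)=\zeta+o(\eps^{k})$. Let $Y\coloneqq R+\eta S$, and let $\nu$ be uniform on $R\pm\eta$. Each $\nu_j$ is a polynomial of degree $j$ in $R$, and $Y^{j}-\nu_j$ is $S$ times a polynomial of degree $j-1$ in $R$. So the pair is $k$-balanced, and
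\[
\Lambda_k(u)\ge\E\big(u(R+\eta S)-u(R)\big)=\eta\zeta-\frac{\kappa\eta^{2}}{2}+o(\eps^{2k})=\frac{\zeta^{2}}{2\kappa}+o(\eps^{2k}).
\]
The final assertion is the case $k=2$, by Theorem \ref{thm:MV}(c).
\end{proof}

\begin{rem*}
For net returns within $\pm10\%$, assertion (a) places $\Lambda(\log)$ between $1.0\times10^{-5}$ and $1.3\times10^{-5}$ per period. For $k$-moment rules with one fund, two assets suffice for the lower bound in (a). By (\ref{match}), exchanging the assets $R(1+\delta S)$ and $R(1-\delta S)$ preserves all moments up to order $k$. By concavity, any fixed portfolio grows at a rate at most $\E\log R$ in one of these two markets.
\end{rem*}

For $k=2$, the polynomial $q'$ in the proof is a positive multiple of $2-r$. The rule then selects a portfolio $b^{\circ}(Q)$ that minimizes $\E^{Q}(2-\ip{b}{X})^{2}$. This portfolio is efficient for $Q\in\mathcal{P}$, and it is the semi-log-optimal portfolio of \citet{Gyorfi2007}. Its loss is at most $\frac12(\artanh\delta)^{2}=\frac18\log^{2}(1-\eps^{2})$, so it is asymptotically minimax. When typical returns are much smaller than extreme ones, a bound in terms of $\eps$ alone can be large compared with the growth rate itself. The next proposition gives two bounds suited to that situation.

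\begin{prop}\label{prop:cash}
Let $u=\log$.
\begin{enumerate}
\item Let $\eps\le1/2$. If one asset of $Q\in\mathcal{P}$ is cash, with constant return $1$, then
\[
\mathcal{U}\big(b^{\circ}(Q),Q\big)\ge\Big(1-\frac{\eps^{2}}{1-\eps}\Big)\max_{b\in\B}\mathcal{U}(b,Q).
\]
\item As $\eps\to0$, no $2$-marginal rule, with any fixed number of funds, guarantees a fraction larger than $1-\eps^{2}+O(\eps^{3})$ of the optimal growth rate in all markets with cash.
\item Let $0<a\le1/2$, and let $Q$ be any distribution on $[a,\infty)^{m}$ with finite fourth moments. With the loss defined by the same formula,
\[
\Delta\big(b^{\circ}(Q),Q\big)\le\Big(1+\frac1{3a}\Big)\max_j\E^{Q}(X_j-1)^{4}.
\]
\end{enumerate}
\end{prop}
\begin{proof}
Let $R=1+\xi$ be the return of $b^{\circ}(Q)$, let $\Delta$ be its loss, and let $Y$ be the growth-optimal return. The first-order condition $\E\big((2-R)(Y-R)\big)\le0$ gives $\Delta\le\E g(R,Y)$, where $g(r,y)\coloneqq\log(y/r)-(2-r)(y-r)$. For $t<1$ put
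\[
\psi(t)\coloneqq-t-\log(1-t)=t^{2}\int_0^1\frac{v\,dv}{1-vt}.
\]
For $0<r<2$, maximizing over $y>0$ gives
\begin{equation}\label{psi}
g(r,y)\le\psi\big((r-1)^{2}\big).
\end{equation}

To prove (a), put $A\coloneqq\E\psi(\xi^{2})$, $B\coloneqq\E\psi(\xi)$ and $\gamma\coloneqq\eps^{2}/(1-\eps)<1$. By (\ref{psi}), $\Delta\le A$. For $|t|\le\eps$ and $v\in[0,1]$ we have $(1-vt)/(1-vt^{2})\le1/(1-\eps)$, so the integral formula gives $A\le\gamma B$. The first-order condition in the direction of cash is $\E(\xi-\xi^{2})\ge0$, whence
\[
\E\log R\ge\E\big(\log(1+\xi)-\xi+\xi^{2}\big)=B-A.
\]
Thus $(1-\gamma)\Delta\le(1-\gamma)A\le\gamma(B-A)\le\gamma\,\E\log R$, which rearranges to (a).\smallskip

To prove (b), let $\eps$ be small and put $\sigma\coloneqq\eps-2\eps^{2}$. Let $S$ equal $\pm1$ with probability $\eps/2$ each and $0$ otherwise, and set
\[
R\coloneqq1+\xi,\qquad\xi\coloneqq\sigma S+\eps\sigma^{2},\qquad Y\coloneqq1+\sigma S+\sigma^{2}S^{2}.
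\]
This pair lies in $I^{2}$ and satisfies (\ref{orth}), since $Y-R=\sigma^{2}(S^{2}-\eps)$. We have
\[
\E\log Y=\frac\eps2\log(1+\sigma^{2}+\sigma^{4})=\frac{\eps\sigma^{2}}2+\frac{\eps\sigma^{4}}4+O(\eps^{6}).
\]
Up to errors $O(\eps^{6})$, the first four moments of $\xi$ are $\eps\sigma^{2}$, $\eps\sigma^{2}$, $0$ and $\eps\sigma^{4}$, and $\E|\xi|^{5}=O(\eps^{6})$. Hence, uniformly in $\lambda\in[0,1]$,
\[
\E\log(1+\lambda\xi)=\eps\sigma^{2}\Big(\lambda-\frac{\lambda^{2}}2\Big)-\frac{\eps\sigma^{4}\lambda^{4}}4+O(\eps^{6})\le\frac{\eps\sigma^{2}}2-\frac{\eps\sigma^{4}}4+O(\eps^{6}),
\]
where we used $\sigma^{2}(1-\lambda^{4})/4\le\sigma^{2}(1-\lambda)\le(1-\lambda)^{2}/2+\sigma^{4}/2$. Extend $(R,Y)$ to a $2$-balanced pair as in the proof of Theorem \ref{thm:MV}(c), and add cash to the markets of Lemma \ref{lem:hide}. As in the proof of Theorem \ref{thm:k}(b), in one of these markets every mixture of the $d$ funds has a conditional mean return $1+\lambda\xi+\theta(Y-R)$ with $\lambda\in[0,1]$ and $0\le\theta\le d/G$. By Jensen's inequality and Lemma \ref{lem:hide}(c), letting $G,N\to\infty$ bounds the guaranteed fraction by
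\[
\frac{\max_{\lambda\in[0,1]}\E\log(1+\lambda\xi)}{\E\log Y}\le1-\eps^{2}+O(\eps^{3}).
\]

To prove (c), first let $a\le r\le3/2$. Then $1-(r-1)^{2}\ge3a/2$, so (\ref{psi}) and the integral formula give $g(r,y)\le(r-1)^{4}/(3a)$. For $r>3/2$, the inequality $\log(y/r)\le(y-r)/r$ gives $g(r,y)\le(y-r)(r-1)^{2}/r$. This is nonpositive if $y\le r$, and otherwise it is at most $(y-r)(r-1)\le(y-1)^{2}/4\le(y-1)^{4}$. Therefore $\Delta\le\E(R-1)^{4}/(3a)+\E(Y-1)^{4}$. By convexity, both expectations are at most $\max_j\E(X_j-1)^{4}$.
\end{proof}

\section{Universality of strategies in arbitrary markets}

We now return to sequential investment and make no assumption on the sequence of returns beyond its range. In particular, the empirical distributions need not converge. We look for one strategy that is M-V consistent and has a realized utility as close as possible to that of the best constant portfolio. The construction requires the target to lie above all possible returns, and the next lemma shows that this holds for moderate ranges.

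\begin{lem}\label{lem:target}
We have $\tau>1+\eps$ if $u=\log$ and $\eps\le1/2$. The same holds for all sufficiently small $\eps$ if $u$ is a fixed utility that is differentiable at $1$ with $u'(1)>0$.
\end{lem}
\begin{proof}
Average the inequality $g_{\ell^{*}}\le\Lambda(u)$ over the two points $(1+\eps/2,1+\eps)$ and $(1,1-\eps/4)$. Since $2\ell^{*}(1+\eps/2)-\ell^{*}(1)=\ell^{*}(1+\eps)$, we obtain
\[
\frac\eps8\,\ell^{*}(1+\eps)\ge\frac12\big(u(1+\eps)-u(1+\eps/2)+u(1-\eps/4)-u(1)\big)-\Lambda(u).
\]
It suffices to show that the right-hand side is positive. For the logarithm and $\eps\le1/2$, the first term is
\[
\frac12\log\Big(1+\frac{\eps(1-\eps)}{4+2\eps}\Big)\ge\frac12\log\Big(1+\frac\eps{10}\Big)\ge\frac\eps{21},
\]
while $\Lambda(\log)\le\frac18\log^{2}(1-\eps^{2})\le2\eps^{4}/9\le\eps/36$. In the second case, the first term is $u'(1)\eps/8+o(\eps)$, and the constant function $\ell=u'(1)$ shows that $\Lambda(u)=o(\eps)$.
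\end{proof}

\textbf{Strategy proposal with constant target}. Assume that $\tau>1+\eps$, and put $C\coloneqq2\eps(\tau-1+\eps)$. After earning $r_i=\ip{b_i}{x_i}$ in period $i$, the investor gives asset $j$ the score $z_{i,j}\coloneqq(\tau-r_i)(x_{i,j}-1+\eps)/C\in[0,1]$. The portfolio at time $n$ has the weights
\begin{equation}\label{EG}
b_{n,j}\ \propto\ \exp\Big(\sqrt{\frac{8\log m}{n}}\ \sum_{i<n}z_{i,j}\Big).
\end{equation}
This is the exponentiated gradient method, used for the logarithm by \citet{Helmbold1998}, applied here to the quadratic utility with target $\tau$. We use a gradient method because the proof of Theorem \ref{thm:MV} rests on a first-order condition, and such a method satisfies that condition on average along every sequence.

\begin{thm}\label{thm:online}
Let $u$ be a utility and $m\ge2$.
\begin{enumerate}
\item Assume that $\tau>1+\eps$. Let $(b_n)$ be the strategy (\ref{EG}), and put $\rho_n\coloneqq2C\sqrt{(\log m)/n}$ and $\alpha_n\coloneqq1/\big(2(\tau-M_n(b_n))\big)$. For every sequence of returns in $I^{m}$ and every $n$,
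\begin{align*}
\max_{b\in\B}\mathcal{U}(b,P_n)-U_n(b_n)&\le\Lambda(u)+\beta\rho_n,\\
\max_{b\in\B}\mathcal{L}(\alpha_n,b,P_n)-\big(M_n(b_n)-\alpha_nV_n(b_n)\big)&\le2\alpha_n\rho_n.
\end{align*}
In particular, the strategy is M-V consistent on every sequence.
\item There is an i.i.d.\ market with at most three states such that, for every strategy $(b_n)$, almost surely on the event that the strategy is M-V consistent,
\[
\liminf_{n\to\infty}\Big(\max_{b\in\B}\mathcal{U}(b,P_n)-U_n(b_n)\Big)\ge\Lambda(u).
\]
\end{enumerate}
\end{thm}
\begin{proof}
By Theorem 2.3 of \citet{CesaBianchi2006}, for any score vectors $z_i\in[0,1]^{m}$ and any $b\in\B$, the weights (\ref{EG}) satisfy
\[
\sum_{i\le n}\ip{b-b_i}{z_i}\le\sqrt{2n\log m}+\sqrt{(\log m)/8}\le2\sqrt{n\log m}.
\]
Fix $b$ and $n$. Let $(R,Y)\coloneqq(r_i,\ip{b}{x_i})$ with $i$ uniform on $\{1,\dots,n\}$, and put $D\coloneqq Y-R$. The last inequality gives
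\begin{equation}\label{avgfoc}
\E\big((\tau-R)D\big)=(\tau-\E R)\E D-\Cov(R,D)\le\rho_n.
\end{equation}
Hence $\E\big(u(Y)-u(R)\big)\le\E g_{\ell^{*}}(R,Y)+\beta\rho_n\le\Lambda(u)+\beta\rho_n$, which is the first bound. Also by (\ref{avgfoc}), and since $\E R=M_n(b_n)$,
\[
\Var Y-\Var R\ge2\Cov(R,D)\ge\E D/\alpha_n-2\rho_n.
\]
Multiplying by $\alpha_n$ gives the second bound. The coefficients $\alpha_n$ stay in a compact subset of $(0,\infty)$ because $M_n(b_n)\in I$ and $\tau>1+\eps$. This proves (a).\smallskip

For (b), let $(R_n,Y_n)$ be independent copies of the pair in Lemma \ref{lem:pair}(c), and put $D_n\coloneqq Y_n-R_n$. The first asset returns $R_n$ and all the others return $Y_n$. If $D_1=0$ almost surely, then $\Lambda(u)=0$ and all strategies earn the same returns, so assume that $\E D_1^{2}>0$. A strategy earns $R_n+\theta_nD_n$, where $\theta_n\in[0,1]$ is determined by the past. By (\ref{orth}), the three sequences
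\[
\theta_nD_n,\qquad\theta_nR_nD_n,\qquad\theta_n^{2}\big(D_n^{2}-\E D_1^{2}\big)
\]
are bounded martingale differences, so their averages tend to zero almost surely. Let $e$ be the constant strategy that holds only the first asset. Almost surely,
\[
M_n(b_n)-M_n(e)\to0\quad\text{and}\quad V_n(b_n)-V_n(e)=\E D_1^{2}\cdot\frac1n\sum_{i\le n}\theta_i^{2}+o(1).
\]
On the event of M-V consistency, the comparison with $e$ in Definition \ref{def:cons} forces $n^{-1}\sum_{i\le n}\theta_i^{2}\to0$. By the uniform continuity of $u$ and the law of large numbers, $U_n(b_n)\to\E u(R_1)$. The average utility of the second asset tends to $\E u(Y_1)=\E u(R_1)+\Lambda(u)$, which proves (b).
\end{proof}

\subsection{Performance of the Bayesian strategy}

Suppose now that the return vectors $X_1,X_2,\dots$ form an arbitrary stochastic process in $I^{m}$, and let $Q_n$ be the conditional distribution of $X_n$ given the past. Following \citet{Lam2024}, we call a strategy a \textit{Bayesian M-V strategy} if it holds, in each period, a portfolio that is efficient for $Q_n$. We allow its risk aversion to depend on the past in any way. Such a strategy can be compared with all strategies, including the one that maximizes the conditional expected utility in every period.

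\begin{cor}\label{cor:Bayes}
For every utility, every process and every strategy $(b_n)$, the Bayesian M-V strategy $\big(b^{\tau}(Q_n)\big)$ satisfies
\[
\limsup_{n\to\infty}\Big(U_n(b_n)-U_n\big(b^{\tau}(Q_n)\big)\Big)\le\Lambda(u),\quad\text{a.s.}
\]
No Bayesian M-V strategy satisfies this with a smaller constant, even if only i.i.d.\ markets are considered.
\end{cor}
\begin{proof}
The portfolio (\ref{rule}) is a semialgebraic, hence Borel, function of the mean vector and the covariance matrix, so it defines a strategy. By Theorem \ref{thm:MV}(a), the bounded variable $u(\ip{b_n}{X_n})-u(\ip{b^{\tau}(Q_n)}{X_n})$ has conditional expectation at most $\Lambda(u)$ given the past. The strong law for bounded martingale differences gives the inequality. If the returns are independent draws from the market of Theorem \ref{thm:MV}(b), every efficient portfolio has a conditional loss of at least $\Lambda(u)$ against the optimal constant portfolio. The same strong law gives the second assertion.
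\end{proof}

\section{Concluding remarks and potential extensions}

One number, $\Lambda(u)$, describes the cost of the M-V model for an investor with utility $u$. It is the worst-case loss of the best efficient portfolio, of a single efficient portfolio with a constant target, and of the best rule that can be built from pairwise statistics. When the target lies above the range of returns, it is also the least long-term loss compatible with M-V consistency on all sequences. To improve on this guarantee, an investor needs information on at least three assets jointly, and the mixed third moments are then as good as the full distributions of all triples. For the growth rate, the third moments reduce the loss from about $\eps^{4}/8$ to $\eps^{6}/32$, and the fourth moments reduce it to $\eps^{8}/128$.\smallskip

These are worst-case statements, and they do not say that skewness or tail dependence is useless in a given market. The lower bound for marginal rules lets the number of assets grow, and we have not determined the exact minimax loss for a fixed number of assets. For $k\ge3$, the exactly minimax rule is obtained by a fixed-point argument, and we do not know whether a polynomial utility always attains the same value. It also remains to determine the online constant when $\tau\le1+\eps$, and to find an exact counterpart of Theorem \ref{thm:MV} in which a bound on fourth moments, as in Proposition \ref{prop:cash}(c), replaces the bounded range.

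\end{document}
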